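# Does Optimistic Bayesian Sampling Beat Thompson Sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Bayesian Sampling (OBS) modifies Thompson sampling by raising any posterior sample that falls below the posterior mean up to that mean. May et al. (2012) introduced it and found that it performed better on average in each of their experiments. In this article we ask whether the advantage lasts.

We prove that the difference between the two expected cumulative regrets tends to zero, in Bernoulli bandits with a unique best action and in Gaussian bandits with unique best and second best actions. In the Gaussian case we determine its sign and size. For each number of actions $A$ there is a critical gap $\Delta_A^*$, given by a differential equation. OBS is strictly better at all large horizons $T$ if the gap $\Delta$ between the two best actions is at most $\Delta_A^*$, and strictly worse otherwise. The difference has magnitude $\exp\{-(\Gamma+o(1))(\log\log T)^{2/3}\}$ for an explicit constant $\Gamma$. The same threshold decides which algorithm is more likely to overplay the second best action, and which has the larger regret variance.

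**Keywords:** multi-armed bandits, Thompson sampling, optimism, regret distribution, large deviations

## 1. Introduction

An agent choosing repeatedly among actions of unknown value must decide how much to experiment. The rule of Thompson (1933) does this by drawing a value for each action from its posterior and playing the largest. May et al. (2012), who call this rule Local Thompson Sampling (LTS), argued that uncertainty should never count against an action. Their OBS algorithm therefore replaces each draw by the larger of the draw and the posterior mean.

They proved that both algorithms are consistent, and compared them experimentally. OBS always had the better average, although in their Bernoulli simulations its regret appeared to have the heavier upper tail.

In this article we compare the algorithms exactly. We find that optimism postpones regret but, in the limit, saves none: it does not gain even an additive constant. A vanishing difference remains, and in Gaussian problems it changes sign at a critical gap.

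### 1.1 Problem Formulation

There are $A\ge2$ actions and no regressor. The $n$th play of action $a$ yields reward $X_{a,n}$, with mean $\mu_a$, and all rewards are independent. Write $\bar X_{a,n}$ for the average of the first $n$ rewards of $a$. Write $n_{t,a}$ for the *count* of $a$, that is, its number of plays in the first $t$ rounds. Except in §4.2 we assume the following.

**Assumption 1** *The rewards satisfy $X_{a,n}\sim N(\mu_a,1)$, with $\mu_1>\mu_2$ and $\mu_2>\mu_a$ for all $a\ge3$. The agent knows the variance and uses flat priors on the means.*

Put $\Delta_a=\mu_1-\mu_a$, $\Delta=\Delta_2$ and $B=A-1$.

**Definition 1** *The cumulative regret is $R_T=\sum_a\Delta_an_{T,a}$.*

Superscripts O and L indicate OBS and LTS. Statements without a superscript apply to both. Let $\phi$ be the standard normal density, $\bar\Phi$ its upper tail, and $h=\phi/\bar\Phi$.

**Definition 2** *The critical gap is $\Delta_A^*=p(0)$, where $p$ is the positive solution on $\mathbb R$ of*
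$$p\,(1+p')=Bh,\qquad p(-\infty)=0.\tag{1}$$

Set $\theta=-1$ if $\Delta\le\Delta_A^*$ and $\theta=+1$ otherwise, and let $\Gamma=\frac32(4B\Delta^2)^{1/3}$. Our main aim is to prove that
$$\mathbb E^{\rm O}R_T-\mathbb E^{\rm L}R_T=\theta\exp\big\{-(\Gamma+o(1))(\log\log T)^{2/3}\big\}\quad\text{as }T\to\infty.\tag{2}$$

### 1.2 Motivation

This subsection explains (2) informally and is not used in the proofs.

#### 1.2.1 Typical Runs

Once action 1 is well estimated, clipping barely changes its samples. Each inferior action is then played until its chance of selection is about $1/T$. That point does not depend on the algorithm, so plays that OBS avoids early are made later.

#### 1.2.2 Atypical Runs

Occasionally the first $n$ rewards of action 1 are so poor that it is abandoned for a long time. The algorithm can avoid this trap if every competitor also has a very poor first reward, because action 1 is then played straight through its bad spell. The probability of this double accident decides the comparison.

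When $\Delta$ is small, action 1 keeps the highest sample mean in the most likely such run. OBS favours the empirical leader, and so avoids more traps. When $\Delta$ is large, action 1 falls behind near the end of the most likely run. LTS can still select it when the competitors draw low samples. OBS has removed those samples, and so avoids fewer traps.

### 1.3 Related Work

Chapelle and Li (2011) also observed a small empirical gain from clipping. Hu et al. (2023) prove regret upper bounds for algorithms built on it, and Yan and Zhong (2026) study the effect of other forms of optimism on inference. Sellke and Valiant (2026) compare the Bayesian mistake count of Thompson sampling with that of any policy, up to a factor of two.

For fixed problems, Thompson sampling attains the lower bound of Lai and Robbins (1985), which determines its expected regret to within $o(\log T)$ (Kaufmann et al., 2012; Agrawal and Goyal, 2013; Korda et al., 2013). Fan and Glynn (2022) give a central limit theorem on the scale $\sqrt{\log T}$, and Han (2026) describes the counts when several actions are optimal. Fan and Glynn (2021) show that asymptotically optimal Gaussian algorithms have regret tails of order $j^{-1+o(1)}$, caused by early underestimation of the best action; see also Honda and Takemura (2014). None of these results is fine enough to order OBS and LTS, and we know of no earlier result that does.

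Our use of geometric waiting times follows Agrawal and Goyal (2012), and the coupling in §3.2 adapts one of Fan and Glynn (2022). The lower bounds in §3.1 use the classical exponential change of measure.

## 2. Algorithms

Both algorithms play each action once in rounds $1,\dots,A$. In each later round they draw independent standard normal *noises* $\xi_a$. For an action with current count $n$, the posterior sample is $Q_a^{\rm Th}=\bar X_{a,n}+\xi_a/\sqrt n$.

**Algorithm 1 (LTS)** Play the action with the largest index $Q_a=Q_a^{\rm Th}$.

**Algorithm 2 (OBS)** Play the action with the largest index $Q_a=\max(Q_a^{\rm Th},\bar X_{a,n})$.

Ties have probability zero.

## 3. Analysis

Both algorithms are unaffected by a common shift of the rewards, so we take $\mu_2=0$ and $\mu_1=\Delta$. Positive constants $c,C$, and implied constants, may depend on the means and may change between appearances. Put $H=-\log\bar\Phi$, so that $H'=h$. We use the standard bounds $0<h'<1$ and $h(w)\le1+|w|$.

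### 3.1 Opening Runs

We first check that Definition 2 makes sense.

**Lemma 1** *Problem (1) has exactly one positive solution. It satisfies $p<Bh$, $p'>0$ and $p(\infty)=\infty$.*

**Proof** Let $p_k$ solve $p'=Bh/p-1$ forwards from $p_k(-k)=Bh(-k)$. Wherever a solution equals $Bh$, its derivative is $0<Bh'$. Hence on $(-k,\infty)$ the function $p_k$ stays below $Bh$ and increases. Solutions do not cross, so $p_k$ decreases with $k$.

Integrating (1) over $[w-1,w]$ gives $p_k(w)^2/2+p_k(w)\ge Bh(w-1)$ for large $k$. The limit $p$ is therefore a positive solution with $p\le Bh$ and $p(\infty)=\infty$. Equality $p=Bh$ at a point would force $p>Bh$ just to its left, so $p<Bh$ and $p'>0$.

Finally, $Bh/p-1$ decreases in $p$, so the distance between two positive solutions is nonincreasing. If it vanishes at $-\infty$, it vanishes everywhere. ■

Define $V(v)=\int_{-\infty}^vp$ and $M(d)=\max_v\{dv-V(v)\}$ for $d>0$. The maximum is attained at $v=p^{-1}(d)$. Integrating (1) gives
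$$V+p^2/2=BH.\tag{3}$$

Let $\pi_n(y)$ be the probability that action 1 is played in all of rounds $A+1,\dots,A+n$, given $\bar X_{1,n}=-y$. Put $\kappa=\exp\{-\frac12\sum_{a\ge2}(y+\mu_a)^2\}$. The next lemma is the source of the threshold.

**Lemma 2** *Let $n\to\infty$ with $d=By/n$ in a compact subset of $(0,\infty)$. The following hold uniformly.*

*(i) $\log(\pi_n^{\rm L}(y)/\kappa)=nM(d)+O(\log n)$.*

*(ii) $\log(\pi_n^{\rm O}(y)/\kappa)\ge n(dv-V(v))+c\sqrt n$ for bounded $v\le-n^{-1/3}$.*

*(iii) If $d-\Delta_A^*$ is positive and bounded away from zero, then $\log(\pi_n^{\rm O}(y)/\kappa)\le-nV(0)+O(\sqrt n)$.*

*(iv) For both algorithms, $\log\pi_n(y)=-By^2/2+O(n)$.*

**Proof** Put $u_i=\bar X_{1,i}-\bar X_{1,n}$. This sequence is independent of $\bar X_{1,n}$ and has $u_n=0$. Its increments $u_k-u_{k+1}$ are independent $N(0,1/(k(k+1)))$ variables. For $a\ge2$ put $v_a=X_{a,1}+y\sim N(y+\mu_a,1)$.

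Let $\xi_i$ be the noise of action 1 in round $A+i$. Set $\zeta_i=\xi_i/\sqrt i$ for LTS and $\zeta_i=\xi_i^+/\sqrt i$ for OBS, and let $W_{a,i}=v_a-u_i-\zeta_i$. Integrating out the competitors' noises gives
$$\pi_n^{\rm L}=\mathbb E\,e^{-\sum_{a,i}H(W_{a,i})},\qquad \pi_n^{\rm O}=\mathbb E\big[e^{-\sum_{a,i}H(W_{a,i})};\ W_{a,i}<0\text{ for all }a,i\big].\tag{4}$$

*A reference path.* For $v$ in a bounded set, let $w$ solve $tw'(t)=p(w(t))$ on $(0,1]$ with $w(1)=v$. Then $w$ is increasing and tends to $-\infty$ as $t\to0$. By (1) and (3),
$$(t\,p(w))'=Bh(w),\qquad (t\,V(w))'=BH(w)+p(w)^2/2.$$
Both right sides are bounded and monotone in $t$. Also $p(w)$ has bounded derivative $Bh(w)-p(w)$ with respect to $\log t$. Writing $w_i=w(i/n)$, $b_i=h(w_i)$, $\beta_k=B\sum_{i\le k}b_i$ and $S=\sum_{i\le n}p(w_i)^2$, we obtain
$$\beta_k=kp(w_k)+O(1),\qquad w_{k+1}-w_k=p(w_k)/k+O(k^{-2}),$$
$$B\sum_iH(w_i)+S/2=nV(v)+O(1).$$
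Let $\Lambda=B\sum_ib_iu_i=\sum_{k<n}\beta_k(u_k-u_{k+1})$. It follows that
$$\operatorname{Var}\Lambda=S+O(\log n),\qquad \operatorname{Cov}(\Lambda,u_i)=v-w_i+O(1/i),$$
$$B\sum_ib_i(v-w_i)=\sum_{k<n}\beta_k(w_{k+1}-w_k)=S+O(\log n).$$
The tangents $H_i(s)=H(w_i)+b_i(s-w_i)$ satisfy $0\le H(s)-H_i(s)\le(s-w_i)^2/2$. The estimates above give
$$\mathbb E\exp\Big\{-B\sum_iH_i(v-u_i)\Big\}=e^{-nV(v)+O(\log n)}.\tag{5}$$

*Upper bounds.* By convexity,
$$\sum_{a,i}H(W_{a,i})\ge B\sum_iH_i(v-u_i)+\frac{\beta_n}{B}\sum_a(v_a-v)-B\sum_ib_i\zeta_i,\tag{6}$$
and the three terms on the right are independent. For (i), choose $v=p^{-1}(d)$, so that $\beta_n/B=y+O(1)$. The three terms contribute to (4) the factors (5), $\kappa e^{ndv+O(1)}$ and $e^{O(\log n)}$ respectively. This is the upper bound in (i).

For (iii), choose $v=0$ and $r=\lceil\sqrt n\rceil$. Then $\lambda=y-\beta_n/B$ lies in $[0,Cn]$. Use (6), and bound the indicator in (4) by $\exp\{-(\lambda/r)\sum_a\sum_{i>n-r}W_{a,i}\}$. This has three effects.

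- Each $v_a$ now has coefficient $-y$, giving the factor $\kappa e^{O(1)}$.
- The coefficients $\beta_k$ of $\Lambda$ change only for $k>n-r$ and remain $O(n)$. Thus (5) changes by a factor $e^{O(r)}$.
- The coefficient of $\xi_i^+$ is $O(i^{-1/2})$ for $i\le n-r$ and $O(1)$ otherwise. Since $\log\mathbb Ee^{s\xi^+}\le s+s^2/2$ for $s\ge0$, these terms contribute $e^{O(\sqrt n)}$.

This proves (iii).

*Lower bounds.* Restrict (4) to the event that every $v_a\in[v-1/n,v]$. This event has probability $\kappa e^{ndv+O(\log n)}$, and on it $W_{a,i}\le v-u_i-\zeta_i$. Let $\tilde{\mathbb P}$ have density proportional to $e^\Lambda$. Under $\tilde{\mathbb P}$, the variable $e_i=v-u_i-w_i$ is Gaussian with mean $O(1/i)$ and variance at most $1/i$. By (5),
$$\pi_n\ge\kappa\,e^{n(dv-V(v))-C\log n}\ \tilde{\mathbb E}\Big[\exp\Big\{B\sum_ib_i\zeta_i-\frac B2\sum_i(e_i-\zeta_i)^2\Big\};\ \mathcal C\Big],$$
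where $\mathcal C$ is the whole space for LTS, and $\mathcal C=\{w_i+e_i<0\text{ for all }i\}$ for OBS.

In case (ii) we have $\tilde{\mathbb P}(\mathcal C)\to1$. Indeed, for $i>n/2$ we have $w_i\le-n^{-1/3}$, so each constraint fails with probability at most $e^{-cn^{1/3}}$. For $i\le n/2$, comparison with the path ending at $0$ shows that $w_i\le-c$, and that $w_i\to-\infty$ for each fixed $i$. These failure probabilities are at most $Ce^{-ci}$ and tend to zero individually, so their sum tends to zero.

Now apply Jensen's inequality conditionally on $\mathcal C$, which is independent of the $\zeta_i$. The quadratic sum has conditional mean $O(\log n)$. The linear sum has mean $0$ for LTS and at least $c\sqrt n$ for OBS. This proves (ii) and, with $v=p^{-1}(d)$, completes (i).

Finally, $\mathbb Eg(\xi^+)\le2\mathbb Eg(\xi)$ for nonnegative increasing $g$, so (4) gives $\pi_n^{\rm O}\le2^n\pi_n^{\rm L}$. Together with (i) and (ii), this proves (iv). ■

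### 3.2 Reduction to Waiting Times

We next study the event $\{n_{T,2}\ge j\}$ for a large integer $j$. Put
$$\ell=\log j,\qquad x=\sqrt{2\ell},\qquad n_0=\lceil\ell^3\rceil,\qquad t_0=\lceil e^{\ell^{3/4}}\rceil.$$
We write $O(\varepsilon)$ for any quantity bounded by $Ce^{-c\ell^{3/4}}$. This notation absorbs powers of $\ell$.

Call an action *established* once it has been played $n_0$ times, and let $\tau_a$ be the round in which this happens. A round is *fresh* if the action played was not already established. There are at most $An_0$ fresh rounds. Define
$$U_a=\min_{n\le n_0}\bar\Phi\big(\sqrt n(\mu_a-\bar X_{a,n})\big).$$
Each term is uniform on $(0,1)$, so $\mathbb P(U_a\le u)\le n_0u$.

Let $\mathcal G_a$ be the event that $|\bar X_{a,n}-\mu_a|\le(\ell+\log n)/\sqrt n$ for all $n$. Let $\mathcal G$ be the event that every $\mathcal G_a$ holds and all noises in the first $j^4$ rounds have modulus at most $\ell$. Each of these independent requirements fails with probability $O(j^{-10})$. On $\mathcal G$, up to round $j^4$, an action with count $n$ satisfies
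$$|Q_a-\mu_a|\le6\ell/\sqrt n.\tag{7}$$
In particular, an established action has index $\mu_a+o(1)$.

**Lemma 3** *Put $\tau^{(1)}=\tau_1$ and $\tau^{(2)}=\tau_1\wedge\tau_2$.*

*(i) For $a\in\{1,2\}$ and $t\le j^4$, we have $\mathbb P(\tau^{(a)}>t,\ \mathcal G\mid\text{all rewards})\le j^{-10}$ whenever $tU_a\ge\ell^4$. Consequently $\mathbb P(\tau^{(a)}>t)=O((\ell^7/t)^a)$.*

*(ii) Let $T\le e^{\sqrt j}$. The probability that action 2 receives its $j$th play in $(\tau_1,T]$ is $O(j^{-2})$. Moreover*
$$\mathbb P(n_{T,2}\ge j)=O(\ell^7/j),\qquad \mathbb P(n_{T,a}\ge j)=O(\ell^{14}/j^2)\quad(a\ge3).\tag{8}$$

**Proof** (i) On $\mathcal G$, up to round $\tau^{(a)}\wedge j^4$, every established action has index below $\mu_a$. A round with $Q_a^{\rm Th}>\mu_a$ is therefore fresh. After round $A$, this inequality has conditional probability at least $U_a$ in each such round. The probability in question is thus at most $\mathbb P(\mathrm{Bin}(t-A,U_a)\le An_0)\le e^{-c\ell^4}$. For the second claim, apart from probability $O(j^{-10})$, the event $\tau^{(a)}>t$ requires $U_b<\ell^4/t$ for each $b\le a$. The variables $U_1,U_2$ are independent.

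(ii) Outside probability $O(j^{-2})$, the event $\mathcal G$ holds, $\tau_1\le j^3$, and all noises up to round $T$ have modulus at most $j^{1/3}$. By (7), all nonfresh rounds in $(\tau_1,j^4]$ then play action 1. After round $j^4$, action 1 and every action with count at least $j-1$ have indices within $o(1)$ of their means. So no inferior action receives its $j$th play in $(\tau_1,T]$. By (7) again, no action $a\ge3$ receives it in $(\tau_2,\tau_1]$. Now (8) follows from (i). ■

It is convenient to construct the noises as follows. In the first $t_0$ rounds, use independent normals attached to the current vector of counts; no vector is visited twice. After round $t_0$, while action 1 has count $n$, take its noises successively from a separate independent normal sequence $\xi'_{n,1},\xi'_{n,2},\dots$. Define
$$Z_n=-\sqrt n\,\bar X_{1,n},\qquad G_n=\min\{i:\xi'_{n,i}>Z_n\},\qquad \Sigma_k=\sum_{k\le n<n_0}G_n,\qquad \nu=n_{t_0,1}.$$
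Given the rewards of action 1, the $G_n$ are independent of each other and of $\nu$. They are geometric with parameters $q_n=\bar\Phi(Z_n)$, and $q_n\ge U_1$ for $n<n_0$. Of the quantities just defined, only $\nu$ depends on the algorithm.

We record two facts. First, if $\Sigma_k\ge j/2$ then some summand is at least $j/(2n_0)$. A geometric variable takes the value $g$ with probability at most $1/g$. Conditioning on the other summands gives
$$\mathbb P(\Sigma_k=i\mid\text{rewards of action 1})\le2n_0^2/j\qquad(i\ge j/2).\tag{9}$$
Second, let $\mathcal U=\{U_1\le\ell^6/j\}$. Lemma 3(i) and the geometric tail bound give
$$\mathbb P(\mathcal U)=O(\ell^9/j),\qquad \mathbb P\big(\mathcal U^c\cap\{\max(\tau_1,\Sigma_1)\ge j\}\big)=O(j^{-10}).\tag{10}$$

**Lemma 4** *If $j+t_0\le T\le e^{\sqrt j}$, then $\mathbb P(n_{T,2}\ge j)=\mathbb P(\Sigma_\nu\ge j)+O(\varepsilon/j)$.*

**Proof** By Lemma 3(ii), we may replace $\{n_{T,2}\ge j\}$ by $\mathcal N=\{n_{T\wedge\tau_1,2}\ge j\}$, which implies $\tau_1\ge j$. By (10), it suffices to fix rewards of action 1 in $\mathcal U\cap\mathcal G_1$ and show that $\mathcal N$ and $\{\Sigma_\nu\ge j\}$ differ with conditional probability $O(\varepsilon)$. All probabilities below are conditional on these rewards.

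By Lemma 3(i) with $a=2$, we may assume that $\mathcal G$ holds and $\tau_1\wedge\tau_2\le t_0/2$. Then (7) gives $n_{t,2}\ge t-t_0/2-An_0$ for $t\le\tau_1\wedge2j$. In particular, $\tau_1\ge j+t_0$ implies $\mathcal N$. By (9), it is now enough to show that, outside probability $O(\varepsilon)$,
$$|(\tau_1\wedge2j)-(\Sigma_\nu\wedge2j)|\le j^{2/3}.\tag{11}$$

This is immediate if $\tau_1\le t_0$. Otherwise consider the rounds in $(t_0,\tau_1\wedge2j]$, and put $\eta=t_0^{-1/3}$. In these rounds (7) gives $|Q_2|<\eta$, and any round in which some index exceeds $\eta$ is fresh. On $\mathcal G_1$ we have $|Z_n|\le C\ell^{3/2}$ for $n<n_0$, so
$$\bar\Phi(Z_n\pm\eta\sqrt n)=q_n(1+O(\varepsilon)).\tag{12}$$
Call a count $n<n_0$ *deep* if $q_n\le j^{-1/2}$, and *shallow* otherwise.

At a shallow count, $Q_1^{\rm Th}>\eta$ has probability at least $j^{-1/2}/2$ and makes the round fresh. So, outside probability $O(\varepsilon)$, at most $j^{3/5}$ of the rounds under consideration are spent at shallow counts. By Markov's inequality, the same bound holds for the sum of the $G_n$ over shallow counts.

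By (12), we may assume that at every deep count the first array entry giving $Q_1^{\rm Th}>-\eta$ also gives $Q_1^{\rm Th}>\eta$. This is then entry $G_n$. Since $\bar X_{1,n}<-\eta$ at deep counts, neither algorithm plays action 1 at an earlier entry. Both play it at entry $G_n$, unless $\max_{a\ge3}Q_a>\eta$ in that round.

At most $An_0$ of our rounds have $\max_{a\ge3}Q_a>\eta$, and this can be checked before revealing the noise of action 1. So the exception has probability at most $An_0j^{-1/2}$. Hence each deep count $n\ge\nu$ lasts exactly $G_n$ rounds after $t_0$, unless round $2j$ comes first. This proves (11). ■

### 3.3 The Upper Tail

Lemma 4 says that
$$\mathbb P(n_{T,2}\ge j)=\mathbb P(\Sigma_1\ge j)-\sigma+O(\varepsilon/j),\qquad \sigma=\mathbb P(\Sigma_\nu<j\le\Sigma_1).\tag{13}$$
The first term is common to both algorithms, and $\sigma$ is the probability of avoiding a trap.

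The event $\{\nu>n\}$ does not involve rewards of action 1 beyond the $n$th. Given $Z_n$, it is therefore independent of $(G_k)_{k\ge n}$. Hence
$$\sigma=\sum_{n<n_0}\int\psi_n(z)\,\omega_n(z)\,dz,\tag{14}$$
where
$$\psi_n(z)=\mathbb P(\nu>n\mid Z_n=z),\qquad \omega_n(z)=\phi(z+\Delta\sqrt n)\,\mathbb P(\Sigma_{n+1}<j\le\Sigma_n\mid Z_n=z).$$
The weights $\omega_n$ do not depend on the algorithm. Their total mass is $O(\ell^9/j)$ by (10).

**Lemma 5** *The weights satisfy the following bounds.*

*(i) $\sum_{n<n_0}\int_{|z-x|>\sqrt x}\omega_n(z)\,dz=O(\varepsilon/j)$.*

*(ii) If $|z-x|\le\sqrt x$, then $\omega_n(z)\le\ell^Cj^{-1}e^{-\Delta z\sqrt n}$.*

*(iii) If $n\le x$ and $x\le z\le x+1/x$, then $\omega_n(z)\ge j^{-1}e^{-\Delta x\sqrt n-Cn}$.*

**Proof** Given the rewards of action 1, (9) bounds the probability of $\{\Sigma_{n+1}<j\le\Sigma_n\}$ by
$$\mathbb P(G_n>j/2)+2n_0^2\,\mathbb EG_n/j\le4n_0^2/(jq_n).$$
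This gives (ii). When $Z_n<x-\sqrt x$ the bound is $O(\varepsilon)$, and by (10) we need only integrate it over $\mathcal U$. Also $\mathbb P(Z_n>x+\sqrt x)=O(\varepsilon/j)$. This proves (i).

For (iii), we have $\phi(z+\Delta\sqrt n)\ge j^{-1}e^{-\Delta x\sqrt n-Cn}$. Also $q_n\le1/(2j)$, so $G_n\ge j$ with probability at least $1/2$. It remains to show that $\mathbb P(\Sigma_{n+1}<j\mid Z_n=z)\to1$.

For $k>n$, the variable $Z_k$ is conditionally Gaussian, with variance $s^2=1-n/k\ge1/(n+1)$ and mean at most $z(1-s^2/2)$. It exceeds $z(1-s^2/4)$ with probability at most $e^{-z^2s^2/32}\le e^{-cx}$. Otherwise $q_k\ge e^{cx}/j$. Since $n_0e^{-cx}\to0$, a union bound and Markov's inequality finish the proof. ■

The next lemma shows that a trap is almost always avoided by an unbroken opening run.

**Lemma 6** *Let $|z-x|\le\sqrt x$, $n\le x$ and $y=z/\sqrt n$. Then $\psi_n(z)\le e^{-y^2/5}+O(\varepsilon)$. If also $n\ge\sqrt x$, then*
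$$0\le\psi_n(z)-\pi_n(y)\le e^{-(B/2+1/10)y^2}+O(\varepsilon).$$

**Proof** An unbroken opening run implies $\nu>n$, so $\psi_n\ge\pi_n$. Fix a small $\delta>0$. Take $r=1$ for the first claim, and a large constant integer $r\ge6$ for the second. Note that $y\to\infty$ uniformly.

Outside conditional probability $O(\varepsilon)$, all noises of action 1 up to round $t_0$ are at most $2\ell^{3/8}=o(x)$. We may also assume that $\bar X_{1,i}\le-(1-\delta)y$ for $n-r<i\le n$, since these variables have conditional mean $-y$ and variance $O(n^{-2})$.

If $\nu>n$, consider the $r$ rounds in which action 1 is played at counts $n-r+1,\dots,n$. In each of them, every $a\ge2$ must satisfy
$$Q_a^{\rm Th}-\mu_a<-y',\qquad y'=(1-2\delta)y.\tag{15}$$
Take a union bound over the count vectors of these rounds. For fixed vectors, the events (15) for different actions are independent of each other and of $Z_n$, so the bound factorises over actions.

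For one action with counts $m_1\le\dots\le m_r$, the left sides of (15) are centred Gaussians with independent noises. If some convex combination of them has variance at most $s^2$, then (15) holds in all $r$ rounds with probability at most $e^{-y'^2/(2s^2)}$.

For $r=1$ the variance is $2/m_1$, and summing over $m_1$ gives the first claim. For the second claim there are four cases.

| Counts | Combination | Variance |
|---|---|---|
| $m_r=1$ | average of all $r$ | $1+1/r$ |
| $m_{r-1}=1,\ m_r=2$ | half the last, plus half the average of the rest | $3/4+1/(4(r-1))\le4/5$ |
| $m_{r-1}=m_r=2$ | average of the last two | $3/4$ |
| $m_r=m\ge3$ | the last | $2/m$ |

There are at most $m^r$ sequences ending in $m$, so the last three cases contribute $O(e^{-5y'^2/8})$ in total. If the opening run is broken, at least one action falls in those cases. The probability of this is at most
$$C\exp\Big\{-y'^2\Big(\frac58+\frac{(B-1)r}{2(r+1)}\Big)\Big\},$$
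which gives the claim when $r$ is large and $\delta$ is small. ■

**Theorem 1** *Under Assumption 1, as $T\to\infty$ and uniformly over $(\log T)^2\le j\le T-T^{3/4}$,*
$$\mathbb P^{\rm O}(n_{T,2}\ge j)-\mathbb P^{\rm L}(n_{T,2}\ge j)=\frac{\theta}{j}\exp\big\{-(\Gamma+o(1))(\log j)^{2/3}\big\}.$$

**Proof** By (13), the left side is $\sigma^{\rm L}-\sigma^{\rm O}+O(\varepsilon/j)$. Put
$$F(n,z)=\Delta z\sqrt n+\frac{Bz^2}{2n},\qquad n_*=(Bx/\Delta)^{2/3},\qquad F_*=F(n_*,x)=\Gamma\ell^{2/3}.$$
Then $F_*$ is of order $n_*^2$, while $\ell^{3/4}$ is of order $n_*^{9/4}$.

We first localise (14). By Lemma 5(i), we may restrict to $|z-x|\le\sqrt x$. For a large constant $C_0$, the terms with $n>C_0n_*$ contribute $O(e^{-2F_*}/j)$, by Lemma 5(ii). So do those with $n<n_*/C_0$, by the first part of Lemma 6.

In the remaining range Lemma 2 applies, with $y=z/\sqrt n$. Since $F(sn_*,x)=F_*\big(\frac23\sqrt s+\frac1{3s}\big)$, in this range we have
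$$F(n,z)\ge F_*+c(n-n_*)^2-Cn_*^{5/4}.$$
By Lemmas 2(iv), 5(ii) and 6, we may therefore replace $\psi_n$ by $\pi_n$ and discard $|n-n_*|>n_*^{2/3}$, obtaining
$$\sigma=J+O\big(j^{-1}e^{-F_*-cn_*^{4/3}}\big),\qquad J=\sum_{|n-n_*|\le n_*^{2/3}}\ \int_{|z-x|\le\sqrt x}\pi_n(z/\sqrt n)\,\omega_n(z)\,dz.$$
The same bounds, together with Lemma 5(iii) at $n=\lceil n_*\rceil$, give
$$e^{-F_*-Cn_*}\le jJ\le e^{-F_*+Cn_*^{5/4}}.\tag{16}$$
Thus all error terms are $o(J)$, for both algorithms.

Throughout the range defining $J$,
$$d=By/n=\Delta\,(z/x)(n_*/n)^{3/2}=\Delta+O(n^{-1/3}).$$

Suppose that $\Delta>\Delta_A^*$. Then $M(d)\ge-V(0)+c$, because $V'(0)=\Delta_A^*$. Parts (i) and (iii) of Lemma 2 give $\pi_n^{\rm O}\le e^{-cn}\pi_n^{\rm L}$, so $J^{\rm O}=o(J^{\rm L})$.

Suppose instead that $\Delta\le\Delta_A^*$. Take $v=\min\{p^{-1}(d),-n^{-1/3}\}$. This lies within $O(n^{-1/3})$ of the maximiser $p^{-1}(d)$, so $n(dv-V(v))\ge nM(d)-Cn^{1/3}$. Parts (i) and (ii) of Lemma 2 give $\pi_n^{\rm O}\ge e^{c\sqrt n}\pi_n^{\rm L}$, so $J^{\rm L}=o(J^{\rm O})$.

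In both cases (16) completes the proof. ■

**Corollary 1** *Under Assumption 1, $\operatorname{Var}^{\rm O}R_T-\operatorname{Var}^{\rm L}R_T=\theta\,T^{1-o(1)}$.*

**Proof** Use $\mathbb En_{T,a}^2=\sum_j(2j-1)\mathbb P(n_{T,a}\ge j)$. For $a=2$, the range covered by Theorem 1 contributes $\theta T^{1-o(1)}$ to the difference. The other terms contribute at most $T^{3/4+o(1)}$, by (8).

Also by (8), $\mathbb ER_T$ and $\mathbb En_{T,a}^2$ for $a\ge3$ are at most $T^{o(1)}$, while $\mathbb En_{T,2}^2\le T^{1+o(1)}$. The cross terms in $\mathbb ER_T^2$ are thus at most $T^{1/2+o(1)}$, by the Cauchy–Schwarz inequality. ■

### 3.4 Expected Regret

It remains to show that typical runs contribute equally under the two algorithms. Put $L=\log T$, $K=\lceil L^2\rceil$ and $T_0=\lceil e^{L^{1/3}}\rceil$. For $a\ge2$ put $D_a=\Delta_a^2/2$ and $L_a=\lceil L/D_a\rceil$.

**Lemma 7** *For each $a\ge2$ there is a number $m_a(T)$, the same for both algorithms, such that*
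$$\mathbb En_{T,a}=m_a(T)+\sum_{L_a<j\le K}\mathbb P(n_{T_0,a}\ge j)+\sum_{K<j\le T}\mathbb P(n_{T,a}\ge j)+O(L^{-1/4}).$$

**Proof** The second sum is $\mathbb E(n_{T,a}-K)^+$, so we need to evaluate $\mathbb E(n_{T,a}\wedge K)$. Events of probability $O(L^{-3})$ can be ignored for this purpose. We therefore condition on rewards satisfying $|\bar X_{b,n}-\mu_b|\le(\log L+\log n)/\sqrt n$ for all $b$ and $n$.

Let $g_n$ be the probability that $Q_a^{\rm Th}>\mu_1$ at count $n$. We use three estimates.

- **(E1)** Any action with count $n\le L^{1/4}$ is played with probability at least $T_0^{-1/2}$.
- **(E2)** For $n\le K$, moving the level $\mu_1$ by $\pm T_0^{-1/4}$ multiplies $g_n$ by $1+O(KT_0^{-1/4})$.
- **(E3)** For $n\le K$, $-\log g_n=nD_a+O(\sqrt n\log L+\log^2L)$.

For (E1), all sample means are $O(\log L)$. So it suffices that the action's noise exceeds $C\sqrt n\log L$ and the other noises are negative. Estimates (E2) and (E3) follow from $g_n=\bar\Phi(\Delta_a\sqrt n+O(\log L))$ and the bound on $h$.

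*Comparison with a chain.* By (E1) and Markov's inequality, we may assume that all counts at time $T_0$ exceed $L^{1/4}$. By Lemma 3(i) and (7), applied with $j=T_0$, we may also assume that $n_{T_0,1}\ge T_0/2$.

In each later round, $|Q_1-\mu_1|\le T_0^{-1/4}$ except with probability $e^{-c\sqrt{T_0}}$. By (E3) this is $o(L^{-5}g_n)$ for $n\le K$. Each inferior action has posterior mean below $\mu_1-\Delta/2$, and its index exceeds that level with probability at most $e^{-cL^{1/4}}$. By (E2) and independence of the samples, action $a$ at count $n\le K$ is therefore played with probability $g_n(1+O(L^{-5}))$.

Let $Y_t$ be the chain that moves from $n$ to $n+1$ with probability $g_n$ in each round, and otherwise stays put. Start it at $Y_{T_0}=n_{T_0,a}$ and couple it maximally, round by round, with $n_{t,a}$. The probability that they separate before reaching $K$ is at most $CL^{-5}$ times the expected number of moves of $Y$ below $K$. This is $O(L^{-3})$. Hence
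$$\mathbb E(n_{T,a}\wedge K)=\mathbb E\chi(n_{T_0,a})+O(1/L),\qquad \chi(m)=\mathbb E(Y_T\wedge K\mid Y_{T_0}=m,\ \text{rewards}).$$
The function $\chi$ does not depend on the algorithm.

*Dependence on the starting state.* By (E3), $g_n\ge e^{\sqrt L}/T$ for $n\le L_a-L^{2/3}$, and $g_n\le e^{-\sqrt L}/T$ for $L_a+L^{2/3}\le n\le K$. So, outside probability $O(Le^{-\sqrt L})$, the chain has passed $L_a-L^{2/3}$ by time $T/2$ and makes no move from a state in $[L_a+L^{2/3},K]$. Thus
$$\chi(m)=\max(m\wedge K,L_a)+O(L^{2/3})\qquad(m\ge1).$$

For $m\le L_a/2$ more is true. Below $L_a/2$ we have $g_n\ge T^{-0.6}$, so the chain started at 1 reaches $m$ within $T^{0.7}$ rounds, outside probability $O(LT^{-0.1})$. It is then a delayed copy of the chain started at $m$. Since $g_n\le T^{-0.9}$ on $[L_a-L^{2/3},K]$, the latter chain, truncated at $K$, moves in the last $T^{0.7}$ rounds with probability $O(Le^{-\sqrt L})$. Hence $\chi(m)=\chi(1)+O(1/L)$. For all $m\ge1$ we conclude that
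$$\chi(m)=\chi(1)+\big((m\wedge K)-L_a\big)^++O(1/L)+O(L^{2/3})\mathbf 1\{m>L_a/2\}.$$
By (8), $\mathbb P(n_{T_0,a}>L_a/2)\le(\log L)^C/L$. Taking expectations proves the lemma, with $m_a(T)=\mathbb E\chi(1)$. ■

**Theorem 2** *Under Assumption 1, (2) holds. In particular, the difference between the expected regrets tends to zero. For all sufficiently large $T$, OBS has strictly smaller expected regret than LTS if $\Delta\le\Delta_A^*$, and strictly larger expected regret if $\Delta>\Delta_A^*$.*

**Proof** Subtract the two instances of Lemma 7. For $a\ge3$, both sums are $O(L^{-1/2})$ by (8). For $a=2$, the terms with $j>T-T^{3/4}$ total $O(T^{-1/5})$, again by (8). Theorem 1 applies to every other term, with horizon $T_0$ or $T$. Therefore
$$\mathbb E^{\rm O}R_T-\mathbb E^{\rm L}R_T=\theta\Delta\sum_{L_2<j\le T-T^{3/4}}\frac1j\,e^{-(\Gamma+o(1))(\log j)^{2/3}}+O(L^{-1/4}).$$
Comparison with an integral shows that the sum is $\exp\{-(\Gamma+o(1))(\log L)^{2/3}\}$. This dominates $L^{-1/4}$. ■

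## 4. Case Studies

We now locate the Gaussian threshold, and then turn to the Bernoulli problems simulated by May et al. (2012).

### 4.1 Gaussian Bandit

**Proposition 1** *We have $1/\sqrt{2\pi}\le\Delta_2^*<\sqrt{2/\pi}$, and $\Delta_A^*\sim\sqrt{2A\log2}$ as $A\to\infty$.*

**Proof** For $B=1$, the upper bound is $p(0)<h(0)$. Wherever a solution equals $h/2$, its derivative is $1>h'/2$. The approximations in Lemma 1 therefore stay above $h/2$, which gives the lower bound. For general $B$, (3) gives $p\le\sqrt{2BH}$, and hence $V(0)=O(\sqrt B)$. So $p(0)^2=2B\log2-O(\sqrt B)$. ■

With two actions, OBS therefore eventually wins when the means are a third of a standard deviation apart, and eventually loses when they are one standard deviation apart. Rough numerical integration of (1) gives $\Delta_2^*\approx0.57$ and $\Delta_4^*\approx1.3$. No proof relies on these two values.

### 4.2 Bernoulli Bandit

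Here rewards are Bernoulli and priors are uniform. At count $n$ and sample mean $\bar X$, the sample $Q^{\rm Th}$ has the $\mathrm{Beta}(n\bar X+1,\,n-n\bar X+1)$ distribution, and OBS clips it at the posterior mean. There are no forced initial plays. Inferior actions may have equal means, and we label a best inferior action as 2.

**Proposition 2** *If all means lie in $(0,1)$ and the best action is unique, then $\mathbb E^{\rm O}R_T-\mathbb E^{\rm L}R_T=O((\log T)^{-c})$ for some $c>0$.*

**Proof** We replace the Gaussian estimates in Lemmas 3 and 7. The posterior tail is $\bar F(u)=\mathbb P(\mathrm{Bin}(n+1,u)\le n\bar X)$. Hoeffding's inequality gives $\mathbb P(\sqrt n|Q^{\rm Th}-\bar X|>r)\le2e^{-2r^2}$, and the same bound for $\sqrt n|\bar X-\mu|$. The posterior mean is within $1/n$ of $\bar X$. The concentration statements in those lemmas thus remain valid up to constants, with $\sqrt n(Q^{\rm Th}-\bar X)$ as the noise.

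Let $\mathrm{kl}$ denote Bernoulli relative entropy. We have
$$(1-u)\,\mathbb P(\mathrm{Bin}(n,u)\le n\bar X)\le\bar F(u)\le\mathbb P(\mathrm{Bin}(n,u)\le n\bar X),$$
and $-\bar F'(u)=(n+1)\mathbb P(\mathrm{Bin}(n,u)=n\bar X)$. The usual binomial bounds then give
$$\frac{1-u}{n+1}\le\bar F(u)\,e^{n\,\mathrm{kl}(\bar X\wedge u,\,u)}\le1,\qquad |(\log\bar F)'(u)|\le\frac{n+1}{1-u}.\tag{17}$$

Fix $m\in(\mu_2,\mu_1)$. By compactness, there is $\gamma\in(1,2)$ such that $\mathrm{kl}(s,\mu_1)\ge\gamma\,\mathrm{kl}(s,m)$ for all $s\in[0,m]$. Redefine $U_1$ as the least value of $\bar F(m)$ for action 1 over counts $n\le n_0$. Chernoff's bound and (17) give $\mathbb P(U_1\le u)\le\ell^Cu^\gamma$. The argument of Lemma 3, using level $m$ and only the time $\tau_1$, now gives $\mathbb P(\tau_1>t)\le\ell^Ct^{-\gamma}$ for $t\le j^4$, and
$$\mathbb P(n_{T,a}\ge j)\le\ell^Cj^{-\gamma}\qquad(a\ge2,\ T\le e^{\sqrt j}).\tag{18}$$

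It remains to verify (E1)–(E3), with $D_a=\mathrm{kl}(\mu_a,\mu_1)$. The two parts of (17) give (E3) and (E2) respectively. For the rewards considered in Lemma 7, every posterior mean is at most $1-2/L$. By Markov's inequality, each index is thus at most $1-1/L$ with probability at least $1/L$. Integrating the second part of (17) gives $\bar F(1-1/L)\ge L^{-n-1}$. An action with count $n$ is therefore played with probability at least $L^{-n-A}$, which proves (E1).

Hence Lemma 7 holds in this setting. By (18), both of its sums are $O(L^{-c})$. ■

Proposition 2 covers all four Bernoulli problems of May et al. (2012). In each of them, the gap between the expected regret curves of OBS and LTS eventually closes.

## 5. Discussion

In the problems studied here, the expected regret that OBS saves early is repaid in full. In Gaussian problems above the critical gap it is more than repaid: OBS eventually has the larger mean regret and the larger variance. The cause is the feature that OBS was designed to remove. A low sample for one uncertain action gives another action the chance to recover from bad luck.

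These results concern long horizons. The rate in (2) is extremely slow, and nothing here contradicts a useful advantage for OBS over a few thousand rounds. We have not determined the eventual sign for Bernoulli rewards, nor treated Gaussian problems with tied second best actions or problems with regressors.
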